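# Distributed Safe Consensus of Scalar Agents Under Private Input Limits and Previewed Output Constraints: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when scalar single-integrator agents with asymmetric actuator dynamics can reach consensus with bounded commands while each keeps a uniform distance from the walls of its own moving corridor. The walls are bounded and locally Lipschitz, and may move faster than the agents. Explicit pairwise inequalities, together with a box of initial outputs, are shown to be necessary and sufficient. They are necessary even for a centralized planner. When they hold, one memoryless distributed controller succeeds on the entire box, over directed graphs that switch with a dwell time and remain strongly connected. Each agent uses its own state and actuator data, a preview of its own corridor, relative measurements, and a common clock and tuning. No reference, common safe core, or knowledge of other agents' constraints is needed. A growing coupling gain gives exponential consensus with bounded commands, and a large constant gain gives arbitrarily small ultimate disagreement. A corresponding characterization is proved for tracking a prescribed trajectory with bounded acceleration, when the agents that measure it can reach all others through the graph.

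## I. Introduction

Consensus protocols allow a team to agree on a common motion through local interactions [2]. In a physical team, each member has its own actuator limits, often different in the two directions, and its own region of safe operation.

These restrictions interact when the safe regions move. A fast agent may see that its corridor is about to shift, while the agent that must start moving first is a slow one several links away. The first does not know how slow the second is, and the second does not know that anything is about to happen. It is therefore unclear whether a distributed controller can succeed whenever a centralized planner can.

Earlier work covers several parts of this problem. Agreement in the intersection of fixed private sets is studied in [3]–[5], velocity constraints in [6], and tracking with bounded effort in [7]. Recent designs for more general agent dynamics guarantee transient safety under time-invariant constraints, with agreement on a constant [8] or on a periodic signal from a shared exosystem [9]. Feasibility of coordinated motion under time-varying constraints is examined through viability theory in [10].

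The closest result is Theorem 2 of Sinha and Kumar [1], which treats asymmetric actuator dynamics and moving output constraints together. It assumes a fixed undirected graph, and every agent must know a common safe core and a reference inside it, with two derivatives of each. It also imposes a gain condition and an interiority condition. The latter requires the initial error in barrier coordinates to be smaller than every actuator limit, whatever the gains. Thus the theorem covers initial states near a reference that is already shared.

The present paper replaces these hypotheses by necessary and sufficient conditions. In the proposed controller, each agent pushes away from future violations of its own corridor, and earlier violations receive much larger weights. Diffusive coupling transmits the dominant push to the team, which responds as fast as its slowest member allows. That speed is never estimated or communicated.

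The priority rule is inspired by earliest-deadline-first scheduling [12]. The actuator model and its inversion come from [11], [1]. The safe sets below are viability kernels [13], written as one-sided versions of McShane's envelopes [14], and the look-ahead variable is the usual sliding variable [15]. Strong and growing couplings are known from blended dynamics and funnel coupling [16], [17]. Here the collective motion must also anticipate private constraints under speed limits that no agent knows. The contributions are as follows.

- For bounded, locally Lipschitz walls, we characterize the data and initial conditions that admit consensus with bounded commands and uniform clearance.
- We show that a memoryless distributed law with preview of each agent's own corridor attains this maximal set, over strongly connected digraphs that switch with a dwell time (Theorem 1). Exact agreement uses a growing gain.
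- We prove the corresponding result for a prescribed trajectory with bounded acceleration that is a root of the graph (Theorem 2). For this problem, memoryless laws cannot in general avoid growing gains (Proposition 3).
- If the hypotheses of [1, Theorem 2] hold for one nonempty initial set, we obtain safe exponential synchronization from every initial output in the core and every admissible initial input, with constant gains and no preview (Corollary 1).

## II. Problem Formulation

Let $\mathcal V=\{1,\dots,N\}$ and $(z)^+=\max\{z,0\}$. Bold symbols denote stacked vectors. Differential inequalities for locally Lipschitz functions are understood almost everywhere.

The graph has weights $a_{ij}(t)\ge0$, where $a_{ij}(t)>0$ means that agent $i$ measures its output and input relative to node $j$. A node $o$ is a *root* if every other node $i$ admits a chain $i=i_0,\dots,i_k=o$ with all $a_{i_mi_{m+1}}>0$. The graph is strongly connected if every node is a root.

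**Assumption 1.** The matrix $[a_{ij}(t)]$ is piecewise constant, right-continuous, and takes finitely many values. Its switching times are at least $\tau_D>0$ apart.

As in [1], the agents obey

$$\dot x_i=u_i,\qquad \dot u_i=p_{1,i}\sigma_i(u_i)v_i-p_{2,i}u_i, \tag{1}$$

where $x_i\in\mathbb R$ is the output, $u_i$ the realized input, and $v_i$ the command. Put $\mathcal U_i=(\underline u_i,\overline u_i)$, $\mathcal U=\prod_i\mathcal U_i$, and $U=\max_i\max\{\overline u_i,-\underline u_i\}$.

**Assumption 2.** One has $p_{1,i},p_{2,i}>0$ and $\underline u_i<0<\overline u_i$. The function $\sigma_i$ is Lipschitz on $[\underline u_i,\overline u_i]$, positive on $\mathcal U_i$, and zero at both endpoints.

This includes the functions $\sigma_i$ of [1]. The corridor of agent $i$ is $(\underline x_i(t),\overline x_i(t))$, and its endpoints are called walls.

**Assumption 3.** The walls are bounded and locally Lipschitz on $[0,\infty)$.

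Let $X$ bound the oscillation (supremum minus infimum) of every wall.

**Definition 1.** A solution of (1) on $[0,\infty)$ is *safe* if its commands are measurable and bounded, $\mathbf u(t)\in\mathcal U$ for all $t$, and its clearance

$$\inf_{t\ge0}\min_i\min\{x_i(t)-\underline x_i(t),\ \overline x_i(t)-x_i(t)\}$$

is positive.

**Problem 1 (Safe consensus).** Produce a safe solution with $x_i-x_j\to0$ for all $i,j$.

**Problem 2 (Safe synchronization).** Given $x^\star\in C^2$ with bounded $\ddot x^\star$, produce a safe solution with $x_i-x^\star\to0$ for all $i$.

In Problem 2, the reference is an additional node $0$ that measures no other node. Agent $i$ measures $x^\star-x_i$ and $\dot x^\star-u_i$ when $a_{i0}(t)>0$.

**Definition 2.** A problem is *feasible* from an initial condition in $\mathbb R^N\times\mathcal U$ if some commands solve it. These commands may be chosen centrally, with knowledge of all present and future data.

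*Remark 1.* The problem statement in [1] asks only for strict inclusion in the corridors, but its Theorem 2 delivers positive clearance. Our characterization concerns this stronger property. For bounded solutions, boundedness of the walls is no restriction, since they can be truncated outside the range of the solution.

## III. Main Results

Assumptions 1–3 hold throughout. The reflection $(x,u)\mapsto(-x,-u)$ exchanges lower and upper data and preserves the form of all conditions and controllers below. We use it to omit symmetric arguments.

A *margin* is a number $\epsilon>0$ with $2\epsilon<\min_i\min\{\overline u_i,-\underline u_i\}$. Given a margin, define

$$\overline c_i=\overline u_i-2\epsilon,\quad \underline c_i=\underline u_i+2\epsilon,\quad \overline c=\min_i\overline c_i,\quad \underline c=\max_i\underline c_i,\quad \mu=\min\{\overline c,-\underline c\},$$

$$h_i(\theta)=\max\{\underline c_i\theta,\overline c_i\theta\},\qquad h(\theta)=\min_ih_i(\theta)=\max\{\underline c\,\theta,\overline c\,\theta\}.$$

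The following conditions will decide feasibility.

**(C1)** For all $i$ and all $t,t'\ge0$,
$$\underline x_i(t)-\overline x_i(t')+10\epsilon\le h_i(t-t').$$

**(C2)** There is $T\ge0$ such that, for all $i,j$ and all $t,t'\ge T$,
$$\underline x_i(t)-\overline x_j(t')+10\epsilon\le h(t-t').$$

**(C3)** There is $T\ge0$ such that, for all $i$ and all $t\ge T$,
$$\underline x_i(t)+4\epsilon\le x^\star(t)\le\overline x_i(t)-4\epsilon,\qquad \underline c+\epsilon\le\dot x^\star(t)\le\overline c-\epsilon.$$

Condition (C1) gives each agent enough time to move between the levels forced by its own walls. Condition (C2) eventually requires the same for any two agents' walls, at the speeds available to the whole team. Each condition remains true when $\epsilon$ is decreased.

For $c>0$ and $c'<0$, define the envelopes

$$\ell_i(t;c)=\max_{\theta\ge0}\{\underline x_i(t+\theta)-c\theta\},\qquad r_i(t;c')=\min_{\theta\ge0}\{\overline x_i(t+\theta)-c'\theta\}. \tag{2}$$

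Write $\ell_i=\ell_i(\cdot;\overline c_i)$, $r_i=r_i(\cdot;\underline c_i)$, $\ell_i^0=\ell_i(\cdot;\overline u_i)$, and $r_i^0=r_i(\cdot;\underline u_i)$. The box

$$\mathcal D=\prod_i\big(\ell_i^0(0),\,r_i^0(0)\big)$$

does not depend on $\epsilon$.

**Lemma 1.** *The extrema in (2) are attained at some $\theta\le X/c$ and $\theta\le X/|c'|$, respectively. The envelopes are locally Lipschitz in $t$, nonincreasing in their second argument, and satisfy $\dot\ell_i(t;c)\le c$ and $\dot r_i(t;c')\ge c'$. Under (C1),*

$$\underline x_i\le\ell_i^0\le\ell_i,\qquad \ell_i+10\epsilon\le r_i\le r_i^0\le\overline x_i. \tag{3}$$

*Under (C2), for all $i,j$ and $t\ge T$,*

$$\ell_j(t;\overline c)+10\epsilon\le r_i(t;\underline c)\le r_i(t). \tag{4}$$

*Proof.* In the maximum, every $\theta>X/c$ gives a smaller value than $\theta=0$. This yields attainment and local Lipschitz continuity. Monotonicity in $c$ is immediate. The function $\ell_i(t;c)-ct=\max_{t'\ge t}\{\underline x_i(t')-ct'\}$ is nonincreasing, so $\dot\ell_i(t;c)\le c$. The upper envelope is symmetric.

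For $\theta,\theta'\ge0$, one has $h_i(\theta-\theta')\le\overline c_i\theta-\underline c_i\theta'$. Applying (C1) at the times $t+\theta$ and $t+\theta'$ therefore gives $\ell_i+10\epsilon\le r_i$. The same argument with (C2) gives the first inequality in (4). The remaining inequalities follow from monotonicity and the choice $\theta=0$. ∎

**Proposition 1.** *If Problem 1 is feasible from $(\mathbf x(0),\mathbf u(0))$, then $\mathbf x(0)\in\mathcal D$ and (C1), (C2) hold for some margin. The same is true for Problem 2, with (C3) in place of (C2).*

*Proof.* Suppose $x_i(0)\le\ell_i^0(0)$, and let $\theta$ attain $\ell_i^0(0)$. Then $x_i(\theta)\le x_i(0)+\overline u_i\theta\le\underline x_i(\theta)$, contradicting safety. By reflection, $\mathbf x(0)\in\mathcal D$.

Since $v_i$ is bounded and $\sigma_i$ vanishes at the endpoints, (1) gives $\dot u_i<0$ near $\overline u_i$ and $\dot u_i>0$ near $\underline u_i$. Hence $u_i$ stays in a compact subset of $\mathcal U_i$. Choose a margin such that the clearance is at least $6\epsilon$ and every $u_i$ stays in $[\underline u_i+4\epsilon,\overline u_i-4\epsilon]$. Then $x_i(t)-x_i(t')\le h_i(t-t')$, which gives (C1).

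For Problem 1, choose $T$ after which all outputs are within $\epsilon$ of one another. Each $x_k$ then has clearance at least $5\epsilon$ in every corridor. Thus, for $t,t'\ge T$,

$$\underline x_i(t)-\overline x_j(t')+10\epsilon\le x_k(t)-x_k(t')\le h_k(t-t').$$

Minimizing over $k$ gives (C2).

For Problem 2, the function $x_i-x^\star$ tends to zero and has a Lipschitz derivative. Barbalat's lemma [15] gives $u_i-\dot x^\star\to0$, and (C3) follows. ∎

We now construct the controller. Its safety layer accepts an arbitrary coordination signal $\nu_i$. Choose $\tau>0$ with $\tau U\le\epsilon$, and set

$$s_i=x_i+\tau u_i,\qquad \phi(z)=\min\{1,(z)^+/\epsilon\}.$$

Then $|s_i-x_i|\le\epsilon$. Put $\overline w_i=\overline u_i-\epsilon$, $\underline w_i=\underline u_i+\epsilon$, and $W_i=\overline u_i-\underline u_i$. Let $\operatorname{sat}_i$ be the projection onto $[\underline w_i,\overline w_i]$, and define

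$$\chi_i^+=\phi(\ell_i+3\epsilon-s_i),\qquad \chi_i^-=\phi(s_i-r_i+3\epsilon),\qquad \beta_i(z)=2W_i\Big(\frac1z-\frac1\epsilon\Big)^+ .$$

On the domain $\ell_i^0(t)<x_i<r_i^0(t)$, $u_i\in\mathcal U_i$, the command is

$$\begin{aligned}
w_i&=\chi_i^+\overline w_i+\chi_i^-\underline w_i+(1-\chi_i^+-\chi_i^-)\operatorname{sat}_i(\nu_i),\\
\alpha_i&=\frac{w_i-u_i}{\tau}+\beta_i(x_i-\ell_i^0)\,(\overline u_i-u_i)-\beta_i(r_i^0-x_i)\,(u_i-\underline u_i),\\
v_i&=\frac{p_{2,i}u_i+\alpha_i}{p_{1,i}\sigma_i(u_i)}.
\end{aligned} \tag{5}$$

Thus $\dot u_i=\alpha_i$. Under (C1), at most one of $\chi_i^\pm$ is nonzero by (3), so $w_i\in[\underline w_i,\overline w_i]$.

**Proposition 2.** *Suppose (C1) holds and $\tau U\le\epsilon$. Let each $\nu_i(t,\mathbf x,\mathbf u)$ be piecewise continuous in time and locally Lipschitz in the state, locally uniformly in time. Then every initial condition in $\mathcal D\times\mathcal U$ gives a unique solution of (1), (5) on $[0,\infty)$, and this solution is safe. There is $T_0$ such that, for all $i$ and $t\ge T_0$,*

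$$\ell_i+\epsilon\le x_i\le r_i-\epsilon,\qquad \dot s_i=w_i. \tag{6}$$

*Moreover,*

$$\limsup_{t\to\infty}|v_i(t)|\le\frac{p_{2,i}U+W_i/\tau}{p_{1,i}\min_{[\underline w_i,\overline w_i]}\sigma_i}. \tag{7}$$

*Proof.* A unique maximal solution exists on some interval $[0,T_{\max})$. Fix an agent and omit its index. Put

$$z=x-\ell^0>0,\qquad y=\overline u-u\in(0,W),\qquad \psi=y/z,\qquad \overline\psi=1/\tau+2W/\epsilon.$$

Lemma 1 gives $\dot z\ge-y$. If $\psi>\overline\psi$, then $z<\epsilon$, and the second barrier term in (5) vanishes by (3). In that case,

$$\dot y\le\frac W\tau+\frac{2Wy}{\epsilon}-2W\psi\le W\overline\psi-2W\psi,$$

and hence

$$z\dot\psi=\dot y-\psi\dot z\le W(\overline\psi-\psi)<0.$$

Therefore $\psi\le\psi_1:=\max\{\psi(0),\overline\psi\}$. It follows that $\dot z\ge-\psi_1z$ and $z(t)\ge z(0)\mathrm e^{-\psi_1t}$. By reflection, $r^0-x$ has a lower bound of the same form.

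Suppose $T_{\max}<\infty$. Both values of $\beta$ in (5) are then bounded by some $B$. Since $w\le\overline u-\epsilon$,

$$\dot y\ge(\epsilon-y)/\tau-By,$$

so $y\ge\min\{y(0),\epsilon/(1+\tau B)\}$. The same reasoning applies to $u-\underline u$. The solution thus stays in a compact subset of its domain, contradicting maximality. Hence $T_{\max}=\infty$.

Whenever $s<\ell+2\epsilon$, one has $w=\overline w$ and $x<\ell+3\epsilon\le r^0-7\epsilon$. The second barrier term again vanishes, and

$$\dot s=u+\tau\alpha\ge\overline w\ge\dot\ell+\epsilon.$$

Consequently $s\ge\ell+2\epsilon$ after a finite time, and by reflection $s\le r-2\epsilon$ after a finite time. This gives the first part of (6). Both barrier terms then vanish, which gives the second.

For $t\ge T_0$, one has $\tau\dot u=w-u$. Thus $u$ remains in the convex hull of $u(T_0)$ and $[\underline w,\overline w]$, and its distance from $[\underline w,\overline w]$ tends to zero. This proves (7) and boundedness of $v$ on $[T_0,\infty)$, where the clearance is at least $\epsilon$. On $[0,T_0]$, boundedness of $v$ and positive clearance follow from compactness. ∎

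We will repeatedly use the following consequence of (5) and (6): for $t\ge T_0$,

$$s_i\le r_i-3\epsilon\quad\Longrightarrow\quad \dot s_i\ge\min\{\nu_i,\overline w_i\},\qquad\text{where }\ \overline c+\epsilon\le\overline w_i\le U. \tag{8}$$

For the coordination layer, choose a $C^1$ gain $g(t)$ and a constant $\lambda\ge0$ with

$$g\ge1,\qquad 0\le\dot g\le\lambda g,\qquad \lambda\tau<1. \tag{9}$$

Given a horizon $H\in(0,\infty]$, define

$$\begin{aligned}
e_i&=\sum_ja_{ij}(t)(s_j-s_i),\\
f_i^+&=\sup_{0\le\theta\le H}g(t)^{1/(1+\theta)}\,\phi\big(\underline x_i(t+\theta)+5\epsilon-s_i\big),\\
f_i^-&=\sup_{0\le\theta\le H}g(t)^{1/(1+\theta)}\,\phi\big(s_i-\overline x_i(t+\theta)+5\epsilon\big),\\
\nu_i&=g(t)^2e_i+f_i^+-f_i^-.
\end{aligned} \tag{10}$$

The terms $f_i^\pm\in[0,g]$ measure how soon a wall would come too close if $s_i$ were held fixed. Other agents enter only through $x_j-x_i$ and $u_j-u_i$.

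The functions $f_i^\pm$ are locally Lipschitz in $(t,s_i)$, being suprema of families with common local Lipschitz constants. For $H=\infty$, this is seen by writing $t+\theta=\max\{t,t'\}$ and indexing the family by $t'\ge0$. Hence Proposition 2 applies.

The analysis needs a constant that describes the graph. For a fixed graph with root $o$, let $q$ solve

$$q_o=0,\qquad \sum_ja_{ij}(q_i-q_j)=1\quad(i\ne o).$$

This system has a unique solution, which is nonnegative. Indeed, for any nonnegative right-hand side, a negative minimum of $q$ would propagate along a chain to $o$, which is impossible. Applying this to $\pm q$ for the homogeneous system proves nonsingularity. Choose $Q\ge1$ that bounds $\max_iq_i$ and $\sum_ja_{oj}q_j$ for all the finitely many graphs and roots.

**Lemma 2.** *Let the graph be constant on $[t',t'')$ with root $o$. Let $y$ and all $s_i$ be Lipschitz on $[t',t'']$, and let $\eta,\rho>0$. Suppose that $\dot s_i\ge\dot y+\rho$ whenever $s_i<y$ and either*

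- *$i\ne o$ and $e_i\ge\eta$, or*
- *$i=o$ and $e_o\ge-Q\eta$.*

*Then $E_y=\max_i(y-s_i)^+$ satisfies*

$$E_y(t'')\le\big(E_y(t')-\rho(t''-t')\big)^++Q\eta.$$

*Proof.* Let $V=\max_i(y-s_i-\eta q_i)$. For almost every $t$, one has $\dot V=\dot y-\dot s_i$ at each maximizing index $i$. Such an index satisfies $s_j-s_i\ge\eta(q_i-q_j)$ for all $j$. Hence $e_i\ge\eta$ if $i\ne o$, and $e_i\ge-Q\eta$ if $i=o$. If $V>0$, then also $s_i<y$, so $\dot V\le-\rho$. The claim follows from $(V)^+\le E_y\le(V)^++Q\eta$. ∎

Put $\Delta=\min\{\tau_D,\tau/4\}$. A *grid* is a sequence $t_0<t_1<\cdots$ such that $\Delta\le t_{n+1}-t_n\le2\Delta$ and the graph is constant on each $[t_n,t_{n+1})$. By Assumption 1, grids exist with $t_0$ arbitrarily large. Write $g_n=g(t_n)$. By (9), $g_n\le g\le2g_n$ on $[t_n,t_{n+1}]$.

**Lemma 3.** *Let (9) hold and let $K,\rho>0$.*

*(i) Suppose $K/g_0\le\rho\Delta/2$ and a nonnegative function $E$ satisfies*

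$$E(t)\le\big(E(t_n)-\rho(t-t_n)\big)^++K/g_n\qquad(t_n\le t\le t_{n+1},\ n\ge0). \tag{11}$$

*Then $E(t)\le6K/g(t)$ for all large $t$.*

*(ii) If $z\in C^1$ and $|z+\tau\dot z|\le K/g$ for all large $t$, then*

$$\limsup_{t\to\infty}g|z|\le\frac K{1-\lambda\tau},\qquad \limsup_{t\to\infty}g|\dot z|\le\frac{2K}{\tau(1-\lambda\tau)}.$$

*Proof.* While $E(t_n)>\rho\Delta$, it decreases by at least $\rho\Delta/2$ per step. Once $E(t_n)\le\rho\Delta$, one has $E(t_{n+1})\le K/g_n\le\rho\Delta$, and this repeats at every later step. For large $n$, (11) then gives $E(t)\le K/g_{n-1}+K/g_n\le6K/g(t)$. This proves (i).

For (ii), use variation of constants from a large time $t'$, together with $g(t)/g(t'')\le\mathrm e^{\lambda(t-t'')}$ for $t''\le t$. This gives

$$g(t)|z(t)|\le g(t')|z(t')|\,\mathrm e^{-(1/\tau-\lambda)(t-t')}+\frac K{1-\lambda\tau}.$$

The second bound follows from $\tau|\dot z|\le|z|+K/g$. ∎

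**Theorem 1.** *Suppose Assumptions 1–3 hold and the graph on $\mathcal V$ is strongly connected at all times. Problem 1 is feasible from $(\mathbf x(0),\mathbf u(0))\in\mathbb R^N\times\mathcal U$ if and only if $\mathbf x(0)\in\mathcal D$ and (C1), (C2) hold for some margin.*

*Given such a margin, let $\tau U\le\epsilon$, let $H\ge H_0:=X/\mu+\tau$, and let $g$ satisfy (9). There are constants $g_*$ and $C$, independent of the initial condition and depending on $g$ only through $\lambda$, such that the controller (5), (10) has the following properties on all of $\mathcal D\times\mathcal U$:*

1. *The solution is unique, is defined for all $t\ge0$, is safe, and satisfies (6) and (7).*
2. *If $\sup_tg(t)>g_*$, then*

$$\limsup_{t\to\infty}\ g(t)\max_{i,j}\big(|x_i-x_j|+|u_i-u_j|\big)\le C. \tag{12}$$

*In particular, the gain $g(t)=\mathrm e^{\lambda t}$ with $0<\lambda<1/\tau$ solves Problem 1 at exponential rate $\lambda$ from every feasible initial condition.*

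*Proof.* Necessity is Proposition 1, and property 1 is Proposition 2. It remains to prove (12). Set $K_1=Q(2+U)$, $K_2=12UQ(1+U)/\mu$, and

$$g_*=\max\Big\{\big[(1+4Q)(2+U)\big]^{2(1+H_0)^2/\tau},\ \frac{2K_1}{\epsilon\Delta},\ \frac{6K_1}{\epsilon},\ \frac{2K_2}{\mu\Delta}\Big\}.$$

Take a grid with $t_0\ge\max\{T,T_0\}$ and $g_0\ge g_*$.

*Step 1: All agents anticipate all walls.* Define

$$\Lambda(t)=\max_j\ell_j(t;\overline c)+4\epsilon,\qquad E(t)=\max_i(\Lambda(t)-s_i(t))^+.$$

These functions are used only in the analysis. We show that $E$ satisfies (11).

Fix $n$ and $t'\in[t_n,t_{n+1}]$. By Lemma 1, there are an agent $o$ and a deadline $d\in[t',t'+X/\mu]$ such that the line

$$y(t)=\underline x_o(d)+4\epsilon-\overline c\,(d-t)$$

satisfies $y(t')=\Lambda(t')$. By (2), $y\le\Lambda$ on $[t_n,t']$. Put

$$\theta_0=d-t_n,\qquad m_0=\frac1{1+\theta_0},\qquad m_1=\frac1{1+\theta_0+\tau/2}.$$

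Since $\theta_0+\tau/2\le H_0$, one has $m_0-m_1\ge\tau/[2(1+H_0)^2]$. The choice of $g_*$ gives

$$g_n^{m_0}\ge(1+4Q)(2+U)\,g_n^{m_1}. \tag{13}$$

Consider $t\in[t_n,t']$ and an agent $i$ with $s_i(t)<y(t)$. By (4), $s_i<\Lambda\le r_i-6\epsilon$, so (8) applies.

We first bound the downward push on this agent. For $t''\in[t,d+\tau]$,

$$h(d-t'')\le\overline c\,(d-t)+\epsilon.$$

Indeed, the left side equals $\overline c(d-t'')$ if $t''\le d$, and is at most $U\tau\le\epsilon$ otherwise. Hence (C2) gives

$$\overline x_i(t'')\ge\underline x_o(d)+10\epsilon-h(d-t'')\ge y(t)+5\epsilon>s_i(t)+5\epsilon.$$

Only values $\theta>d+\tau-t\ge\theta_0+\tau/2$ can therefore contribute to $f_i^-$, and

$$f_i^-\le g^{m_1}\le2g_n^{m_1}. \tag{14}$$

If $i=o$, the upward push is much larger. In this case $s_o<y\le\underline x_o(d)+4\epsilon$. Taking $\theta=d-t\le\theta_0\le H$ in (10) gives

$$f_o^+\ge g_n^{m_0}. \tag{15}$$

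Set $\eta=(2+U)g_n^{m_1-2}$. If $i\ne o$ and $e_i\ge\eta$, then (14) gives

$$\nu_i\ge(2+U)g_n^{m_1}-2g_n^{m_1}\ge U.$$

If $i=o$ and $e_o\ge-Q\eta$, then (13)–(15) and $g^2\le4g_n^2$ give

$$\nu_o\ge g_n^{m_0}-2g_n^{m_1}-4Q(2+U)g_n^{m_1}\ge U.$$

In both cases, (8) yields $\dot s_i\ge\overline c+\epsilon=\dot y+\epsilon$.

Agent $o$ is a root by strong connectivity, so Lemma 2 applies on $[t_n,t']$ with $\rho=\epsilon$. We have $E_y(t')=E(t')$, $E_y(t_n)\le E(t_n)$, and $Q\eta\le K_1/g_n$. Thus (11) holds with $K=K_1$. Lemma 3 gives $E\le6K_1/g\le\epsilon$ for all large $t$. Since $\overline c\le\overline c_i$, it follows that

$$s_i\ge\Lambda-\epsilon\ge\ell_i+3\epsilon.$$

Therefore $\chi_i^+=0$ eventually. By reflection, $\chi_i^-=0$ eventually as well.

*Step 2: The disagreement contracts.* Discard finitely many grid intervals, so that $\dot s_i=\operatorname{sat}_i(\nu_i)$ on all the remaining ones. Fix $n$, and now set

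$$\eta=(1+U)/g_n,\qquad \delta=2Q\eta/\mu.$$

Since $|f_i^+-f_i^-|\le g$, on $[t_n,t_{n+1}]$ the inequality $e_i\ge\eta$ implies $\nu_i\ge U$, and hence $\dot s_i\ge\mu$. Likewise, $e_i\le-\eta$ implies $\dot s_i\le-\mu$. Also $|\dot s_i|\le U$, so $S=\max_is_i-\min_is_i$ is $2U$-Lipschitz.

Let $[t,t+\delta]\subset[t_n,t_{n+1}]$, and suppose $S(t)\ge2U\delta$. Take for $y$ the constant midpoint of the extreme values of the $s_i(t)$, and let $o$ attain the maximum at time $t$. Then $s_o\ge y$ throughout $[t,t+\delta]$, so the hypothesis of Lemma 2 concerning $o$ is vacuous. That lemma, with $\rho=\mu\le U$, gives

$$y-\min_is_i(t+\delta)\le S(t)/2-\mu\delta+Q\eta.$$

Adding the reflected inequality gives $S(t+\delta)\le S(t)-\mu\delta$. If instead $S(t)<2U\delta$, then $S(t+\delta)\le4U\delta$. By induction,

$$S(t_n+k\delta)\le\max\{S(t_n)-k\mu\delta,\ 4U\delta\}$$

as long as $t_n+k\delta\le t_{n+1}$. For $t\in[t_n,t_{n+1}]$, take $k=\lfloor(t-t_n)/\delta\rfloor$ and use the Lipschitz bound to obtain

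$$S(t)\le\big(S(t_n)-\mu(t-t_n)\big)^++6U\delta.$$

This is (11) with $\rho=\mu$ and $K=K_2$. Hence $S\le6K_2/g$ eventually.

Finally, $z=x_i-x_j$ satisfies $z+\tau\dot z=s_i-s_j$. Lemma 3(ii) proves (12). ∎

*Remark 2.* Take $\tau=\epsilon^2$, $H=\infty$, and $g(t)=\mathrm e^t$. The resulting family has the single parameter $\epsilon$. If Problem 1 is feasible, every sufficiently small $\epsilon$ works, and the threshold depends neither on the graph nor on the initial condition in $\mathcal D\times\mathcal U$. A constant gain $g>g_*$ instead gives ultimate disagreement at most $C/g$. Safety and the command bound (7) hold for either choice.

We next treat a prescribed trajectory. Put $s_0=x^\star+\tau\dot x^\star$, and include $j=0$ in the sum defining $e_i$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, node $0$ is a root at all times, and $x^\star\in C^2$ has bounded second derivative. Problem 2 is feasible from $(\mathbf x(0),\mathbf u(0))\in\mathbb R^N\times\mathcal U$ if and only if $\mathbf x(0)\in\mathcal D$ and (C1), (C3) hold for some margin.*

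*Given such a margin, let $\tau\max\{U,\sup|\ddot x^\star|\}\le\epsilon$. With either coordination signal below, the controller (5) gives a unique safe solution from every point of $\mathcal D\times\mathcal U$.*

1. *Let $\nu_i=g(t)e_i$, where $g$ satisfies (9) and $\sup_tg(t)>2QU/(\epsilon\Delta)$. Then*
$$\limsup_{t\to\infty}\ g(t)\max_i\big(|x_i-x^\star|+|u_i-\dot x^\star|\big)\le\frac{6QU(1+2/\tau)}{1-\lambda\tau}.$$
*In particular, $g(t)=\mathrm e^{\lambda t}$ with $0<\lambda<1/\tau$ gives exponential synchronization.*
2. *If every agent knows $x^\star$, $\dot x^\star$, and $\ddot x^\star$, let $\nu_i=\dot s_0+\kappa(s_0-s_i)$ with a constant $0<\kappa<1/\tau$. Then $|x_i-x^\star|+|u_i-\dot x^\star|=O(\mathrm e^{-\kappa t})$.*

*Proof.* Necessity and safety follow from Propositions 1 and 2. Let $t\ge\max\{T,T_0\}$. By (C3), $\dot s_0\in[\underline c,\overline c]$ and, for every $\theta\ge0$,

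$$\overline x_i(t+\theta)-\underline c_i\theta\ge x^\star(t+\theta)+4\epsilon-\underline c_i\theta\ge x^\star(t)+4\epsilon.$$

Thus $s_0\le x^\star+\epsilon\le r_i-3\epsilon$, and (8) applies whenever $s_i<s_0$.

For the first signal, take a grid with $t_0\ge\max\{T,T_0\}$ and $g_0\ge2QU/(\epsilon\Delta)$. On its $n$th interval, use Lemma 2 with $o=0$, $y=s_0$, $\eta=U/g_n$, and $\rho=\epsilon$. The hypothesis concerning $o$ is vacuous. For the other nodes, $s_i<s_0$ and $e_i\ge\eta$ imply $\nu_i\ge U$, and hence $\dot s_i\ge\dot s_0+\epsilon$. Therefore $\max_i(s_0-s_i)^+$ satisfies (11) with $K=QU$. Lemma 3(i) and reflection give $|s_i-s_0|\le6QU/g$ eventually. Now apply Lemma 3(ii) to $x_i-x^\star$.

For the second signal, put $z=s_0-s_i$. If $z>0$, then (8) gives $\dot z\le-\min\{\epsilon,\kappa z\}$. The reflected inequality holds if $z<0$. Hence $z=O(\mathrm e^{-\kappa t})$, and Lemma 3(ii) with $g=\mathrm e^{\kappa t}$ completes the proof. ∎

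**Corollary 1.** *Suppose the hypotheses of [1, Theorem 2] hold for some nonempty compact set $\mathcal K$, with core $\Omega(t)=(\underline\xi(t),\overline\xi(t))$ and reference $x^\star$. Take $\Omega(t)$ as every agent's corridor. For a sufficiently small margin, the constant-gain controller in Theorem 2, item 2, uses no preview and achieves safe exponential synchronization from all of $\Omega(0)^N\times\mathcal U$.*

*Proof.* In the notation of [1], one has $\delta_\xi\le\overline\xi-\underline\xi\le\Delta_\xi$, $|\dot{\underline\xi}|+|\dot{\overline\xi}|\le\bar d_\xi$, and

$$x^\star=\frac{\underline\xi+\overline\xi\,\mathrm e^{z^\star}}{1+\mathrm e^{z^\star}},\qquad |\dot z^\star|\le\bar d_\star.$$

The functions $\underline\xi,\overline\xi,z^\star$ and their first two derivatives are bounded. Thus $x^\star$ has positive clearance and bounded second derivative. The speeds of $x^\star$ and of both walls are at most $c_*:=\bar d_\xi+\Delta_\xi\bar d_\star/4$.

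The interiority condition of [1] implies

$$\frac{\Delta_\xi}4\Big(\bar d_\star+\frac{2\bar d_\xi(1+\mathrm e^{M_{\mathcal K}})}{\delta_\xi}\Big)+S_{\mathcal K}<\min_i\min\{\overline u_i,-\underline u_i\}, \tag{16}$$

where $M_{\mathcal K}\ge0$, and $S_{\mathcal K}\ge0$ bounds the initial error in barrier coordinates. The left side is at least $c_*$.

Choose $\epsilon$ so small that $c_*\le\mu-\epsilon$, $10\epsilon\le\delta_\xi$, and $x^\star$ has clearance at least $4\epsilon$. Then (C1) and (C3) hold. All envelopes used in (5) are attained at $\theta=0$ and equal the current walls. In particular, $\mathcal D=\Omega(0)^N$, and Theorem 2 applies. ∎

Once an agent lacks the reference, a memoryless law cannot in general have bounded gain.

**Proposition 3.** *Let all corridors be $(-1,1)$. Suppose some agent has closed-loop acceleration $\dot u_i=F(t,\mathbf x,\mathbf u)$, where $F$ does not depend on the reference. Suppose also that $F(t,\cdot)$ is $K$-Lipschitz in the maximum norm on a fixed neighborhood of the origin, for all $t$. Then, for every sufficiently large $\omega$, the controller cannot solve Problem 2 for both $x^\star\equiv0$ and $x^\star=\omega^{-2}\sin\omega t$.*

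*Proof.* Suppose it solves both. As in Proposition 1, $u_j-\dot x^\star\to0$ for all $j$ in both solutions. For large $\omega$, both solutions eventually lie in the given neighborhood, at distance at most $1/\omega+o(1)$ from each other. The difference of their inputs $u_i$ is $\omega^{-1}\cos\omega t+o(1)$. Integrate the difference of their accelerations over $[k\pi/\omega,(k+1)\pi/\omega]$ and let $k\to\infty$. This gives $2/\omega\le\pi K/\omega^2$, which fails for $\omega>\pi K/2$. ∎

For large $\omega$, all these references satisfy $|\ddot x^\star|\le1$ and (C3) with one margin. A single controller from Theorem 2, item 1, therefore tracks all of them.

*Remark 3.* For fixed graphs, the connectivity hypotheses cannot be weakened while the data remain private. If the graph is not strongly connected, some nonempty proper set of agents measures nobody outside itself. Give these agents the corridor $(-3,3)$. Give all others $(1,2)$ in one instance and $(-2,-1)$ in another. Both instances satisfy (C1) and (C2) with the same margin. From the same initial states, the first set moves identically in both, so safe consensus fails in at least one. For Problem 2, the same argument applies to the agents not reached by node $0$, using two different constant references.

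## IV. Illustrative Examples

The following examples are worked analytically.

**An exact actuator threshold.** Let two agents measure each other. Agent 1 has input interval $(-5,5)$ and corridor $(4\sin t-1,\,4\sin t+1)$. Agent 2 has input interval $(-a,b)$ and corridor $(-6,6)$. Condition (C1) holds for small margins, and $\mathcal D=(-1,1)\times(-6,6)$. Only the pair $i=j=1$ restricts (C2). Define

$$c_0=\max_{\theta>0}\frac{8|\sin(\theta/2)|-2}{\theta}\approx2.37.$$

By periodicity, (C2) reduces to $8|\sin(\theta/2)|-2+10\epsilon\le\mu\theta$ for all $\theta\ge0$. This holds for some margin exactly when $\min\{a,b\}>c_0$.

For $c_0<\min\{a,b\}<4$, Theorem 1 gives safe consensus although agent 2 neither sees the moving walls nor can match their peak speed in both directions. Agent 1 does not know $a$ or $b$. For $\min\{a,b\}<c_0$, agent 2 cannot cover the required distance in time, so consensus is impossible even without uniform clearance. The corridors always intersect in an interval of width $2$. Thus the intersection assumption of [1] does not by itself ensure feasibility.

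**The need for preview.** Let an agent have input interval $(-1,1)$, initial output $0$, and corridor $(-3,3)$ for $t\le2$. In one instance, its lower wall rises linearly to $2$ during $[2,3]$ and stays there. In another, its upper wall falls in the same way to $-2$. Both satisfy (C1) for small margins, with $0\in\mathcal D$. Safety requires $x(2)>1$ in the first and $x(2)<-1$ in the second. No controller without preview handles both.

**The four-agent example of [1].** There the core has walls $-2.6+0.18\sin(0.22t)$ and $1.4+0.18\sin(0.22t)$, and the reference is its midpoint. The smallest actuator limit in magnitude is $1.425$. The initial output $x_1(0)=0.9$ gives $S_{\mathcal K}\ge\ln7>1.425$. Hence (16) fails for every choice of gains, and the simulated initial condition lies outside the scope of [1, Theorem 2]. The walls and reference have speed at most $0.0396$, so (C1) and (C3) hold for small margins. Theorem 2, item 2, covers all of $\Omega(0)^4\times\mathcal U$ with constant gains and no preview.

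## V. Conclusions

For scalar agents with asymmetric actuator dynamics and bounded, locally Lipschitz corridors, consensus with bounded commands and uniform clearance is feasible exactly when the initial output lies in $\mathcal D$ and (C1), (C2) hold for some margin. Over strongly connected digraphs with a dwell time, one memoryless distributed law attains this whole set while corridors and actuator limits remain private. A parallel result holds for a prescribed trajectory with bounded acceleration.

The general design relies on preview, exact measurements, a common clock and tuning, and a growing gain for exact agreement. The threshold $g_*$ obtained in the proof is large and has not been optimized. Vector outputs, measurement noise, and graphs that are only jointly connected are not treated here.

## References

[1] A. Sinha and S. R. Kumar, "Distributed safe consensus under asymmetric input and time-varying output constraints," arXiv:2606.16116, 2026.

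[2] R. Olfati-Saber, J. A. Fax, and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proceedings of the IEEE*, vol. 95, no. 1, pp. 215–233, 2007.

[3] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 55, no. 4, pp. 922–938, 2010.

[4] G. Shi, K. H. Johansson, and Y. Hong, "Reaching an optimal consensus: Dynamical systems that compute intersections of convex sets," *IEEE Transactions on Automatic Control*, vol. 58, no. 3, pp. 610–622, 2013.

[5] A. Fontan, G. Shi, X. Hu, and C. Altafini, "Interval consensus for multiagent networks," arXiv:1802.01054.

[6] P. Lin, W. Ren, and H. Gao, "Distributed velocity-constrained consensus of discrete-time multi-agent systems with nonconvex constraints, switching topologies, and delays," arXiv:2003.01849.

[7] W. Ren, "Consensus tracking under directed interaction topologies: Algorithms and experiments," in *American Control Conference*, 2008.

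[8] Z. Shangguan, W. Xiao, B. Yang, and X. Guan, "Reference-governed distributed safe gradient flow for safe optimal output agreement of multi-agent systems," arXiv:2607.02192, 2026.

[9] S. Han, B. Hou, and C. J. Ong, "Output consensus on periodic references for constrained multi-agent systems under a switching network," arXiv:2601.03767, 2026.

[10] Z. Sun, M. Greiff, A. Robertsson, R. Johansson, and B. D. O. Anderson, "Cooperative constrained motion coordination of networked heterogeneous vehicles," arXiv:2201.06399, 2022.

[11] S. Kumar, S. R. Kumar, and A. Sinha, "Provably safe control for constrained nonlinear systems with bounded input," arXiv:2504.11592, 2025.

[12] C. L. Liu and J. W. Layland, "Scheduling algorithms for multiprogramming in a hard-real-time environment," *Journal of the ACM*, vol. 20, no. 1, pp. 46–61, 1973.

[13] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

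[14] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, pp. 837–842, 1934.

[15] J.-J. E. Slotine and W. Li, *Applied Nonlinear Control*. Prentice Hall, 1991.

[16] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," arXiv:1804.00638.

[17] J. G. Lee, S. Trenn, and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," arXiv:2012.14580.
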